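\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{BiSPS without a Potential Function:\\
A Short Convergence Proof for Bi-level Polyak Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BiSPS, introduced by Fan, Chon\'e-Ducasse, Schmidt and Thrampoulidis, applies stochastic Polyak step sizes to bi-level optimization. Their main theorem gives it the stationarity rate $\tilde{\mathcal O}((\kappa^3+\kappa^2\log K)/\sqrt K)$, by an argument that couples the two levels through a potential function. We give a short, self-contained proof that treats one level at a time. First, a one-step inequality shows that the capped Polyak step has an error floor proportional to its cap. Second, summing a scalar recursion bounds the lower-level error. The upper level is then ordinary SGD with a small bias. The proof uses no potential function, no bias--variance decomposition and no smallness condition on the upper-level step size. It also closes a gap in the original argument, whose final bound grows with $K$ at the inner-loop length that the theorem prescribes.
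\end{abstract}

\section{Introduction}
In bi-level optimization, the objective is evaluated at the solution of a second problem. With $f=\E_\phi f(\cdot\,;\phi)$ and $g=\E_\psi g(\cdot\,;\psi)$, the task is
\begin{equation}
\min_{x\in\mathbb R^{d_x}}F(x)=f(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in\mathbb R^{d_y}}g(x,y).
\end{equation}
For smooth problems with $g$ strongly convex in $y$, we have $\nabla F(x)=\bar\nabla f(x,y^*(x))$, where
\begin{equation}\label{eq:hyper}
\bar\nabla f=\nabla_xf-J\,\nabla_yf,\qquad
J=\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}.
\end{equation}
Alternating SGD approximates $y^*(x^k)$ by $T$ inner steps and then moves $x$ along an estimate $h^k$ of $\bar\nabla f(x^k,y^{k+1})$. From a fixed pair $(x^0,y^0)$, and with a fresh sample $\psi$ at each inner step, it runs
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k,t+1}&=y^{k,t}-\beta_{k,t}\nabla_yg(x^k,y^{k,t};\psi),
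\qquad y^{k,0}=y^k,\quad y^{k+1}=y^{k,T},\\
x^{k+1}&=x^k-\alpha_kh^k .
\end{aligned}
\end{equation}
The BiSPS method of Fan et al.\ \cite{fan} chooses both step sizes adaptively. Its guarantee \cite[Theorem~3]{fan} is derived from five lemmas and a potential function that combines the upper-level value with the lower-level error.

We ask: \textbf{can the same guarantee be obtained by analyzing each level separately?} It can, and the resulting proof needs only the implicit function theorem and the elementary inequalities for smooth and convex functions. Section~\ref{sec:contrib} describes the argument after a review of the work it builds on.

\subsection{Related Work}
\paragraph{Gradient-Based Bi-level Optimization}
Ghadimi and Wang \cite{gw} established the Lipschitz properties of \eqref{eq:hyper} and proposed the randomly truncated Neumann estimator used below. Lemma~\ref{lem:lip} and the bias bound in Lemma~\ref{lem:est} are theirs; we reprove both. The potential function in \cite{fan} is of the kind used by Chen, Sun and Yin \cite{csy}. Second-moment bounds on the hypergradient estimate appear there and in Hong et al.\ \cite{hong}, and we borrow their use in controlling the drift of $y^*(x^k)$. Bounding the lower-level error first and inserting it into an inexact gradient analysis is also an established approach \cite{gw,ji,grazzi}. Our descent step is the usual one for non-convex SGD \cite{gl}. Chen, Balasubramanian and Ghadimi \cite[Appendix~A]{cbg} observed that the variance of the Neumann estimator grows with its length, contrary to a bound used in several earlier papers. We take this into account. Later tuning-free methods such as \cite{yang} use other step-size rules, and we know of no other proof of the BiSPS theorem.

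\paragraph{Adaptive Step Size}
Loizou et al.\ \cite[Theorem~3.1]{loizou} proved that the capped stochastic Polyak step, $\mathrm{SPS}_{\max}$, converges linearly up to an error floor. Their floor does not vanish with the cap, a limitation noted in \cite{sgu,ngn}. They also observed that a small cap reduces the method to constant-step SGD, for which a floor proportional to the step is classical \cite{gower}. Bounds for convex problems that recover SGD at small caps appear in \cite{od,sgt}. Our Theorem~\ref{thm:sps} modifies the computation of \cite{loizou} so that it covers large and small caps at once. We do not claim either regime alone as new.

\section{Summary of Contributions}\label{sec:contrib}
We first recall the algorithm, then explain the simplification and the repair.

\paragraph{The BiSPS Step Sizes}
Fix $0<\alpha_{l,0}\le\alpha_{b,0}$, $\beta_{b,0}>0$ and $p\ge\frac12$. The step sizes in \eqref{eq:alg} satisfy
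\begin{gather}
\alpha_{l,k}:=\frac{\alpha_{l,0}}{\sqrt{k+1}}\ \le\ \alpha_k\ \le\
\alpha_{b,k}:=\frac{\alpha_{b,0}}{\sqrt{k+1}},\label{eq:upper}\\
\beta_{k,t}=\min\Big\{
\frac{g(x^k,y^{k,t};\psi)-\inf_yg(x^k,y;\psi)}
{p\,\norm{\nabla_yg(x^k,y^{k,t};\psi)}^2},\ \beta_{b,k}\Big\},
\qquad \beta_{b,k}=\frac{\beta_{b,0}}{k+1}.\label{eq:lower}
\end{gather}
The same $\psi$ is used in \eqref{eq:alg} and \eqref{eq:lower}, and we set $\beta_{k,t}=\beta_{b,k}$ if the sampled gradient is zero. BiSPS obtains $\alpha_k$ by clipping a Polyak ratio to the interval \eqref{eq:upper}. As in \cite{fan}, the analysis does not depend on which quantity is clipped. The direction is
\begin{equation}\label{eq:est}
\begin{gathered}
h^k=\nabla_xf(z;\phi)-\nabla^2_{xy}g(z;\psi_0)\,P\,\nabla_yf(z;\phi),
\qquad z=(x^k,y^{k+1}),\\
P=\frac N{L_g}A_{\bar N}\cdots A_1,\qquad
A_j=I-\frac1{L_g}\nabla^2_{yy}g(z;\psi_j).
\end{gathered}
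\end{equation}
Here $L_g$ is the smoothness constant of $g$, $\bar N$ is uniform on $\{0,\dots,N-1\}$, and $\bar N,\phi,\psi_0,\psi_1,\dots$ are fresh and independent.\footnote{This is the standard estimator, which \cite{fan} takes from \cite{gw,hong,csy}. The display in \cite{fan} omits the factor $1/L_g$ in $A_j$ and draws $\bar N$ from $[N]$. We read both as misprints, since the bias bound quoted there requires the form \eqref{eq:est}.}

\paragraph{Separating the Two Levels}
The original proof splits $h^k$ into its conditional mean and a noise term, once in the descent of $F$ and once in the drift of $y^*(x^k)$. It adds the two estimates in a potential function. It then imposes
\begin{equation}\label{eq:small}
(L_F+4\kappa^2)\,\alpha_{b,0}^2\le\alpha_{l,0}
\end{equation}
so that the terms containing the conditional mean can be discarded. (The constants are defined in Section~\ref{sec:results}.) All of this can be skipped. The hypotheses already bound $\E\norm{h^k}^2$, so the target $y^*(x^k)$ moves by $\mathcal O(1/k)$ in mean square, whether or not $F$ decreases. The lower-level error therefore obeys a scalar recursion that does not involve $F$.

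\paragraph{An Error Floor that Does Not Depend on $T$}
The final bound in the proof of \cite[Theorem~3]{fan} contains the term
$8T\sigma_g^2\beta_{b,0}\log K/(\alpha_{l,0}\sqrt K)$, which is evaluated there with $T=\mathcal O(\kappa)$. However, the theorem's hypothesis on $T$, restated as \eqref{eq:T} below, and Bernoulli's inequality give
\[
\tfrac12\ \ge\ (1-\mu_gC_{K-1})^T\ \ge\ 1-T\mu_g\beta_{b,0}/K .
\]
Thus $T\beta_{b,0}\ge K/(2\mu_g)$, and for $\sigma_g>0$ that term grows at least like $\sqrt K\log K$. Substituting the floor of \cite{loizou}, which is at least $2\sigma_g^2/\mu_g$, does not give convergence either. We use the floor $4p\kappa\beta_{b,k}\sigma_g^2$, which is $\mathcal O(1/k)$ for every $T$. It yields the stated rate under the stated condition on $T$.

\section{Convergence Results}\label{sec:results}
Vector norms are Euclidean, matrix norms are operator norms, and $z=(x,y)$. All proofs are in Appendix~\ref{app}.

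\subsection{Capped Polyak step size for single-level optimization}
We begin with the lower-level problem at a fixed $x$.

\begin{assumption}\label{a:g}
Each $g(\cdot\,;\psi)$ is convex in $y$ and has an $L_g$-Lipschitz gradient in $z$, with $\E\nabla g(z;\psi)=\nabla g(z)$. The mean $g$ is $\mu_g$-strongly convex in $y$, and $\kappa=L_g/\mu_g$. For every $x$,
\[
\E\big[g(x,y^*(x);\psi)-\inf\nolimits_yg(x,y;\psi)\big]\le\sigma_g^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:sps}
Let Assumption~\ref{a:g} hold. Fix $x$, $p\ge\frac12$ and a cap $\beta>0$, and put $C=\min\{1/(2pL_g),\beta\}$. After $T$ inner steps from $y_0$ with the rule \eqref{eq:lower} and cap $\beta$,
\[
\E\norm{y_T-y^*(x)}^2\le(1-\mu_gC)^T\norm{y_0-y^*(x)}^2+4p\kappa\beta\sigma_g^2 .
\]
\end{theorem}

\subsection{Envelope-type step size for bi-level optimization}
The bi-level result needs two more assumptions.

\begin{assumption}\label{a:f}
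The maps $f$, $\nabla f$ and $\nabla^2g$ are Lipschitz in $z$ with constants $L_1$, $L_{f,1}$ and $L_G$, and $F^*=\inf F$ is finite.
\end{assumption}

\begin{assumption}\label{a:o}
The samples $\nabla f(z;\phi)$ and $\nabla^2g(z;\psi)$ are unbiased, and $\E\norm{\nabla f(z;\phi)-\nabla f(z)}^2\le\sigma_f^2$.
\end{assumption}

We use the following constants, of which $L_f$ and $L_F$ equal those in \cite[Lemma~2]{fan}:
\begin{align*}
L_f&=(1+\kappa)(L_{f,1}+L_1L_G/\mu_g), & L_F&=(1+\kappa)L_f,\\
B&=\kappa L_1(1-1/\kappa)^N, & M^2&=(1+\kappa N)(L_1^2+\sigma_f^2),\\
V&=F(x^0)-F^*+\norm{y^0-y^*(x^0)}^2, & s&=4p\kappa\beta_{b,0}\sigma_g^2 .
\end{align*}

\begin{theorem}[Theorem 3 of \cite{fan}, with explicit constants]\label{thm:main}
Let Assumptions~\ref{a:g}--\ref{a:o} hold, and run \eqref{eq:alg}--\eqref{eq:est} for $K\ge2$ iterations. Suppose that $\alpha_k$ and $h^k$ are independent given the history up to $(x^k,y^{k+1})$. With $C_k=\min\{1/(2pL_g),\beta_{b,k}\}$, let the integer $T\ge1$ satisfy
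\begin{equation}\label{eq:T}
T\ge\frac{\log(\alpha_{b,0}L_f^2+2)}{-\log(1-\mu_gC_{K-1})}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla F(x^k)}^2\le{}&
\frac{2V+6\alpha_{b,0}L_f^2s}{\alpha_{l,0}\sqrt K}
+\frac{4\alpha_{b,0}}{\alpha_{l,0}}B^2\\
&+\frac{\big[4s+(L_F+4\kappa^2)\alpha_{b,0}^2M^2\big](1+\log K)}{\alpha_{l,0}\sqrt K}.
\end{aligned}
\end{equation}
In particular, if $\alpha_{l,0}\asymp\alpha_{b,0}\asymp\kappa^{-3}$, $\beta_{b,0}=\mathcal O(\kappa^{-2})$ and $N=\lceil\kappa\log K\rceil$, then
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla F(x^k)}^2
=\tilde{\mathcal O}\Big(\frac{\kappa^3}{\sqrt K}+\frac{\kappa^2\log K}{\sqrt K}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Every assumption above is made in \cite{fan}, where finiteness of $F^*$ is implicit in the use of $F(x^*)$. The step-size scalings in \eqref{eq:rate} are those chosen in the original proof. We treat $L_g,L_G,L_1,L_{f,1},\sigma_f,\sigma_g,p,V$ as constants. The original bound also contains a multiple of $B^2$, and our choice of $N$ makes it negligible. We need neither \eqref{eq:small} nor a separate bound on the variance of the sampled Hessians. The bound \eqref{eq:main} is uniform over all $T$ allowed by \eqref{eq:T}. Since \eqref{eq:T} makes $T$ grow linearly in $K$, the rate counts upper-level iterations and not lower-level samples.
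\end{remark}

\begin{remark}
The $\tilde{\mathcal O}$ in \eqref{eq:rate} hides one factor $\log K$ in the second term. It comes from the dependence of $M^2$ on $N$, which the variance bound quoted in \cite[Lemma~3]{fan} omits (see \cite{cbg}). The proof uses the estimator only through bounds $B$ on its bias and $M^2$ on its second moment. Since $\norm{\bar\nabla f}\le(1+\kappa)L_1$, any estimator with negligible bias and the $\mathcal O(\kappa^2)$ variance used in \cite{fan} has $M^2=\mathcal O(\kappa^2)$. For such an estimator, \eqref{eq:rate} holds with no hidden logarithm.
\end{remark}

\section{Conclusion}
The BiSPS rate follows from one inequality for the capped Polyak step and two summations, one for each level. The argument also removes the step-size restriction \eqref{eq:small} and the dependence of the bound on $T$. It keeps two hypotheses of the original theorem that one would like to weaken: the long inner loop, and the independence of $\alpha_k$ and $h^k$.

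\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Useful Lemmas}
The two lemmas below replace facts that \cite{fan} imports by citation. They do not involve the step sizes. Write $R=\nabla^2_{xy}g(z)$ and $H=\nabla^2_{yy}g(z)$. Then $\norm R\le L_g$ and $\mu_gI\preceq H\preceq L_gI$, so $J=RH^{-1}$ has norm at most $\kappa$. Also $\norm{\nabla f}\le L_1$.

\begin{lemma}\label{lem:lip}
Under Assumptions~\ref{a:g} and~\ref{a:f}, $\nabla F(x)=\bar\nabla f(x,y^*(x))$, and the maps $y^*$, $\bar\nabla f$ and $\nabla F$ are Lipschitz with constants $\kappa$, $L_f$ and $L_F$.
\end{lemma}
\begin{proof}
By the implicit function theorem applied to $\nabla_yg(x,y^*(x))=0$, the Jacobian of $y^*$ is $-J(x,y^*(x))^\top$. This gives the formula for $\nabla F$ and the constant $\kappa$. Let primes denote evaluation at a second point $z'$. Since $J'H'=R'$,
\[
J-J'=\big[(R-R')-J'(H-H')\big]H^{-1},\qquad\text{so}\qquad
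\norm{J-J'}\le\frac{(1+\kappa)L_G}{\mu_g}\norm{z-z'}.
\]
Hence $\norm{\bar\nabla f(z)-\bar\nabla f(z')}\le(1+\kappa)L_{f,1}\norm{z-z'}+L_1\norm{J-J'}\le L_f\norm{z-z'}$. Composing with the $(1+\kappa)$-Lipschitz map $x\mapsto(x,y^*(x))$ gives the constant $L_F$.
\end{proof}

Let $\E_k$ denote expectation given the history up to $z=(x^k,y^{k+1})$.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{a:g}--\ref{a:o}, $\norm{\E_kh^k-\bar\nabla f(z)}\le B$ and $\E_k\norm{h^k}^2\le M^2$.
\end{lemma}
\begin{proof}
Put $A=\E_kA_j=I-H/L_g$, so that $0\preceq A\preceq(1-1/\kappa)I$. By independence,
$\E_kP=L_g^{-1}\sum_{n=0}^{N-1}A^n=H^{-1}(I-A^N)$. Thus $\E_kh^k-\bar\nabla f(z)=JA^N\nabla_yf(z)$, which has norm at most $B$.

Each sample is convex in $y$ and $L_g$-smooth, so $0\preceq A_j\preceq I$ and $\E_kA_j^2\preceq A\preceq(1-1/\kappa)I$. Removing one factor of $P$ at a time gives, for any fixed vector $w$,
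\[
\E_k\norm{\nabla^2_{xy}g(z;\psi_0)Pw}^2\le L_g^2\,\E_k\norm{Pw}^2
\le N\sum_{n=0}^{N-1}(1-1/\kappa)^n\norm w^2\le\kappa N\norm w^2 .
\]
Apply this conditionally on $\phi$ with $w=\nabla_yf(z;\phi)$. The inequality $\norm{u-v}^2\le(1+c)(\norm u^2+\norm v^2/c)$ with $c=\kappa N$ then yields
$\E_k\norm{h^k}^2\le(1+\kappa N)\E_k\norm{\nabla f(z;\phi)}^2\le M^2$.
\end{proof}

\subsection{Single-level Proof: Theorem~\ref{thm:sps}}
Write $y^*=y^*(x)$ and $q=g(x,\cdot\,;\psi)-\inf_yg(x,y;\psi)\ge0$. Consider one step $y^+=y-\gamma v$ from a fixed $y$, where $v=\nabla q(y)$ and $\gamma=\min\{q(y)/(p\norm v^2),\beta\}$. Set
\[
\theta=2pL_gC=\min\{1,2pL_g\beta\}.
\]
Smoothness gives $0\le q(y-v/L_g)\le q(y)-\norm v^2/(2L_g)$, that is, $\norm v^2\le2L_gq(y)$. Therefore
\begin{equation}\label{eq:three}
C\le\gamma\le\beta,\qquad
\gamma\norm v^2\le\min\{1/p,\,2L_g\beta\}\,q(y)\le2\theta q(y),\qquad
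(1-\theta)\gamma=(1-\theta)\beta .
\end{equation}
The last identity holds because $\theta<1$ forces $C=\beta$.

Let $D=q(y^*)-q(y)+\langle v,y-y^*\rangle$, which is nonnegative by convexity. By \eqref{eq:three},
\begin{align*}
\norm{y^+-y^*}^2-\norm{y-y^*}^2
&=-2\gamma\big(D+q(y)-q(y^*)\big)+\gamma^2\norm v^2\\
&\le-2CD-2(1-\theta)\beta\,q(y)+2\beta\,q(y^*).
\end{align*}
The coefficients in the last line do not depend on the sample. Strong convexity gives $\E D\ge\frac{\mu_g}2\norm{y-y^*}^2$, and optimality of $y^*$ gives $\E q(y)\ge\E q(y^*)$. Taking expectations and using $\E q(y^*)\le\sigma_g^2$, we obtain
\[
\E\norm{y^+-y^*}^2\le(1-\mu_gC)\norm{y-y^*}^2+2\theta\beta\sigma_g^2 .
\]
Since $0<\mu_gC\le1$, we may iterate this $T$ times. The additive terms sum to at most $2\theta\beta\sigma_g^2/(\mu_gC)=4p\kappa\beta\sigma_g^2$. \qed

\subsection{Bi-level Proof: Theorem~\ref{thm:main}}
All sums run over $0\le k<K$. Put $a=\alpha_{b,0}$, $\rho=1/(2+aL_f^2)$, $\Lambda=1+\log K$, and
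\[
d_k=\E\norm{y^k-y^*(x^k)}^2,\qquad e_k=\E\norm{y^{k+1}-y^*(x^k)}^2 .
\]

\paragraph{Lower level.}
By \eqref{eq:T} and $C_k\ge C_{K-1}$, we have $(1-\mu_gC_k)^T\le\rho$. Theorem~\ref{thm:sps}, applied conditionally on $(x^k,y^k)$, gives
\begin{equation}\label{eq:e}
e_k\le\rho\,d_k+\frac s{k+1}.
\end{equation}
By Lemmas~\ref{lem:lip} and~\ref{lem:est}, $\E\norm{y^*(x^{k+1})-y^*(x^k)}^2\le\kappa^2a^2M^2/(k+1)$. Hence
\[
d_{k+1}\le2e_k+\frac{2\kappa^2a^2M^2}{k+1}\le2\rho\,d_k+\frac{2(s+\kappa^2a^2M^2)}{k+1}.
\]
In particular every $d_k$ is finite, and summing gives $(1-2\rho)\sum d_k\le d_0+2(s+\kappa^2a^2M^2)\Lambda$. Now $1-2\rho=aL_f^2\rho$ and $\sum(k+1)^{-3/2}\le3$, so \eqref{eq:e} yields
\begin{equation}\label{eq:track}
L_f^2\sum\alpha_{b,k}e_k\le aL_f^2\rho\sum d_k+3aL_f^2s
\le d_0+3aL_f^2s+2(s+\kappa^2a^2M^2)\Lambda .
\end{equation}

\paragraph{Upper level.}
Let $u=\nabla F(x^k)$ and $w=\E_kh^k$. We use, in order, \eqref{eq:upper} with $\norm u^2-\norm{u-w}^2\le2\langle u,w\rangle$, the independence of $\alpha_k$ and $h^k$, and the $L_F$-smoothness of $F$:
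\begin{align*}
\alpha_{l,k}\norm u^2-\alpha_{b,k}\norm{u-w}^2
&\le2\,\E_k[\alpha_k]\langle u,w\rangle
=2\,\E_k\langle u,x^k-x^{k+1}\rangle\\
&\le2\,\E_k[F(x^k)-F(x^{k+1})]+L_F\alpha_{b,k}^2M^2 .
\end{align*}
The two lemmas also give $\E\norm{u-w}^2\le2L_f^2e_k+2B^2$. Each $F(x^k)$ is integrable, because $F$ is Lipschitz and the steps are square integrable. Take expectations and sum, using $\alpha_{l,k}\ge\alpha_{l,0}/\sqrt K$ and $\sum\alpha_{b,k}\le2a\sqrt K$:
\[
\frac{\alpha_{l,0}}{\sqrt K}\sum\E\norm{\nabla F(x^k)}^2
\le2\big(F(x^0)-F^*\big)+2L_f^2\sum\alpha_{b,k}e_k+4aB^2\sqrt K+L_Fa^2M^2\Lambda .
\]
Inserting \eqref{eq:track} and dividing by $\alpha_{l,0}\sqrt K$ proves \eqref{eq:main}.

\paragraph{The rate.}
We have $L_f=\mathcal O(\kappa^2)$ and $L_F=\mathcal O(\kappa^3)$. The stated parameter choices give
\[
s=\mathcal O(\kappa^{-1}),\quad aL_f^2s=\mathcal O(1),\quad
\frac{(L_F+4\kappa^2)a^2}{\alpha_{l,0}}=\mathcal O(1),\quad
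B\le\frac{\kappa L_1}K,\quad M^2=\mathcal O(\kappa^2\log K).
\]
So the right side of \eqref{eq:main} is $\mathcal O\big((\kappa^3+(\kappa^2+M^2)\log K)/\sqrt K\big)$, which is \eqref{eq:rate}. \qed

\end{document}
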